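# A Geometric Approach to the Condition Number of Random Subspace Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the KKT systems of the conic bundle subproblem, Helmberg proposed to precondition a matrix $D+VV^\top$ by projecting the rows of $V$ onto a random subspace. He bounded the resulting condition number deterministically, in expectation and in probability. We give short, self-contained proofs of all three bounds. The quantity to be estimated is the squared radius of a section of an ellipsoid, which makes the deterministic bound immediate. Both probabilistic bounds follow from a single moment, estimated by computing the volume of an ellipsoid in polar coordinates. No Gaussian comparison inequality, concentration inequality or estimate for the singular values of a random matrix is needed. All three bounds come out stronger than the original ones.

## 1 Introduction

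Interior point methods for the subproblem of the conic bundle method spend much of their time on linear systems with matrix

$$H=D+VV^\top,\qquad D\in\mathbb S^m_{++},\quad V\in\mathbb R^{m\times n},$$

where $D$ is cheap to invert. Helmberg [5] solves these iteratively with the preconditioner $\hat H=D+V\mathbf P_\Omega V^\top$, in which $\mathbf P_\Omega$ projects onto the range of a matrix $\Omega$ with few columns. The main theoretical result of that paper bounds the condition number, first for a fixed $\Omega$ [5, Th. 6] and then for a Gaussian one [5, Th. 7]. Our aim is to prove this result by elementary means.

The original argument adapts that of Halko, Martinsson and Tropp [4]. Its deterministic part passes to a smaller projector, inverts by the Woodbury formula, makes several semidefinite estimates and ends with a norm inequality for block matrices. Its probabilistic part imports from [4] bounds on the norm of a weighted Gaussian matrix times the pseudoinverse of another. These rest on the Chevet–Gordon inequality, on Gaussian concentration, and on mean and tail estimates for two norms of a Gaussian pseudoinverse. We know of no other proof. For the related problem of low rank approximation, [11] reorganizes the linear algebra by parallel sums and [2] proves a squared Chevet inequality, but both still rely on such random matrix estimates.

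The paper proceeds as follows. Section 2 describes the setting and states the bounds to be proved. Section 3 expresses the condition number as the squared radius of a section of an ellipsoid. Section 3.1 derives the deterministic bound in Theorem 2 and, independently of it, both probabilistic bounds in Theorem 3. The only named inequalities used are those of Hadamard, Jensen, Markov and Stirling. Section 3.2 covers the deterministically selected subspaces of [5], and Section 4 concludes.

On the geometric side, the closest earlier work is that of Hinrichs, Krieg, Novak, Prochno and Ullrich [6]. They bound the radius of a random section of an ellipsoid by a tail sum of its squared semiaxes. Their proof uses extreme singular values of Gaussian matrices, and its constants are too large to recover the bounds of [5]. The elimination step in Theorem 2 is the one behind [4, Th. 9.1] and [6, Prop. 10]. The ingredients of Theorem 3 also have precedents. Measuring an extremal direction with an independent random vector is a device of [1, 9]. Controlling sections through moments of the radial function goes back to the volume ratio argument [10], see also [8]. Gaussian determinants are related to volumes of ellipsoids in [7]. What is contributed here is the geometric formula for the condition number and a combination of these ideas that gives the required constants directly.

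**Notation.** $\mathbb S^m_+$ and $\mathbb S^m_{++}$ are the positive semidefinite and positive definite matrices of order $m$, and $\preceq$ is the Loewner order. We write $\|\cdot\|$ for the Euclidean and spectral norms and put $\|x\|_A^2=x^\top Ax$. A matrix $A$ has rows $A_{i,\bullet}$, columns $A_{\bullet,j}$, pseudoinverse $A^\dagger$ and range projector $\mathbf P_A=AA^\dagger$. The $e_i$ are the unit vectors and $\mathbf 1$ is the vector of ones. A standard Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries, and $\chi_d$ is the length of such a vector in $\mathbb R^d$.

## 2 The preconditioned system

Let $\kappa_\Omega$ be the ratio of the largest to the smallest eigenvalue of $\hat H^{-1}H$. For upper bounds we may assume $n\le m$, because extending $D$ by an identity block and $V$ by zero rows only adds eigenvalues equal to one.

Let $\Sigma=\operatorname{Diag}(\sigma_1\ge\dots\ge\sigma_n)$ hold the singular values of $D^{-1/2}V$. As in [5], we use the right singular vectors as the basis of $\mathbb R^n$, which does not affect the distribution of a standard Gaussian $\Omega$. Put

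$$S=(I+\Sigma^2)^{1/2},\qquad \lambda_\Omega=\lambda_{\max}\big(S(I+\Sigma\mathbf P_\Omega\Sigma)^{-1}S\big).$$

Scaling by $D^{-1/2}$ and passing to the left singular vectors turns $H$ into $\operatorname{Diag}(S^2,I_{m-n})$ and $\hat H$ into $\operatorname{Diag}(I+\Sigma\mathbf P_\Omega\Sigma,I_{m-n})$. Since $\hat H\preceq H$, the eigenvalues of $\hat H^{-1}H$ lie in $[1,\lambda_\Omega]$. Thus $\kappa_\Omega\le\lambda_\Omega$, with equality if $n<m$, and every upper bound below also holds for $\kappa_\Omega$.

Let $\Omega\in\mathbb R^{n\times(k+p)}$. Split matrices and vectors after the first $k\le n$ coordinates,

$$\Omega=\begin{bmatrix}\Omega_1\\ \Omega_2\end{bmatrix},\qquad x=\begin{bmatrix}x_1\\ x_2\end{bmatrix},\qquad S=\operatorname{Diag}(S_1,S_2),$$

and, with $\sigma_{n+1}=0$, abbreviate

$$a=1+\sigma_{k+1}^2,\qquad \tau=\sum_{i=k+1}^n(1+\sigma_i^2).$$

In this notation, Theorem 6 of [5] states that

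$$\lambda_\Omega\le 1+a+\|S_2\Omega_2\Omega_1^\dagger\|^2 \tag{1}$$

whenever $\Omega_1$ has full row rank. Theorem 7 of [5] states that for standard Gaussian $\Omega$ and $p\ge2$,

$$\mathbb E\,\lambda_\Omega\le 1+a+\Big(\sqrt{\tfrac{k}{p-1}}\,a+\tfrac{e\sqrt{k+p}}{p}\sqrt\tau\Big)^2, \tag{2}$$

and that for $p\ge4$ and $u,t\ge1$,

$$\mathbb P\Big\{\lambda_\Omega>1+a+t^2\Big(\Big[\sqrt{\tfrac{3k}{p+1}}+u\tfrac{e\sqrt{k+p}}{p+1}\Big]a+\tfrac{e\sqrt{k+p}}{p+1}\sqrt\tau\Big)^2\Big\}\le 2t^{-p}+e^{-u^2/2}. \tag{3}$$

If $\Omega$ has rank $n$, then $\mathbf P_\Omega=I$ and $\lambda_\Omega=1$, so there is nothing to prove. We therefore assume $\operatorname{rank}\Omega<n$, which in the Gaussian case means $k+p<n$.

## 3 Low rank preconditioning and sections of an ellipsoid

It pays to look at $1/\lambda_\Omega$ and at the directions that the preconditioner omits.

**Lemma 1** *If $\operatorname{rank}\Omega<n$, then*

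$$\lambda_\Omega=\max\{\|x\|^2:\ \Omega^\top x=0,\ \|S^{-1}x\|\le1\}.$$

**Proof.** Let $Q=I-\mathbf P_\Omega$ be the projector onto $\ker\Omega^\top$. Then $I+\Sigma\mathbf P_\Omega\Sigma=S^2-\Sigma Q\Sigma$, and so

$$\frac1{\lambda_\Omega}=\lambda_{\min}(I-S^{-1}\Sigma Q\Sigma S^{-1})=1-\|S^{-1}\Sigma Q\|^2=\min_{\Omega^\top x=0,\ \|x\|=1}\|S^{-1}x\|^2 .$$

The last step uses $\|S^{-1}\Sigma x\|^2+\|S^{-1}x\|^2=\|x\|^2$. Taking reciprocals and rescaling $x$ gives the claim. ∎

### 3.1 Bounds for Random Subspaces

The deterministic bound only requires solving $\Omega^\top x=0$ for $x_1$.

**Theorem 2** *If $\Omega_1$ has full row rank, then $\lambda_\Omega\le a+\|S_2\Omega_2\Omega_1^\dagger\|^2$. In particular, (1) holds.*

**Proof.** Let $x$ attain the maximum in Lemma 1. Then $x_2=S_2v$ with $\|v\|\le1$. Because $\Omega_1\Omega_1^\dagger=I_k$,

$$0=(\Omega\Omega_1^\dagger)^\top x=x_1+(S_2\Omega_2\Omega_1^\dagger)^\top v .$$

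Hence $\lambda_\Omega=\|x_2\|^2+\|x_1\|^2\le a+\|S_2\Omega_2\Omega_1^\dagger\|^2$. ∎

For Gaussian $\Omega$ we bypass the norm in Theorem 2 and return to Lemma 1. Let $\mu_j=\mathbb E|\gamma|^j$ for $\gamma\sim\mathcal N(0,1)$. The density of $\chi_{d+1}$ is proportional to $s^de^{-s^2/2}$ on $s>0$, so

$$\mathbb E\,\chi_{d+1}^{\,j}=\mu_{d+j}/\mu_d\qquad(j\ge-d). \tag{4}$$

**Theorem 3** *Let $\Omega$ be a standard Gaussian $n\times(k+p)$ matrix with $p\ge2$ and $k+p<n$. Then for all $t>0$,*

$$\mathbb E\,\lambda_\Omega\le\frac{e^2(k+p)}{p^2}\,\tau,\qquad \mathbb P\Big\{\lambda_\Omega>t^2\,\frac{e^2(k+p)}{(p+1)^2}\,\tau\Big\}\le2t^{-p}.$$

*In particular, (2) and (3) hold, as they differ from these bounds only by additional nonnegative terms.*

**Proof.** Append an independent standard Gaussian column $g$ and split the result after row $k$,

$$[\Omega,\,g]=\begin{bmatrix}G_1\\ G_2\end{bmatrix}.$$

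Almost surely $\ker G_1\subseteq\mathbb R^{k+p+1}$ has dimension $p+1$. Let the columns of $U$ be an orthonormal basis of this kernel, chosen as a function of $G_1$, and put $w=U^\top e_{k+p+1}$. Given $G_1$, the $(n-k)\times(p+1)$ matrix $G_2U$ is standard Gaussian. Therefore the ellipsoid

$$K=\{Y^\top v:\|v\|\le1\}\subset\mathbb R^{p+1},\qquad Y=S_2G_2U,$$

is independent of $w$ and has a rotation invariant distribution. Let $\rho(z)=\max\{s:sz\in K\}$ be its radial function.

Let $x$, depending on $\Omega$ only, attain the maximum in Lemma 1. Then $[\Omega,g]^\top x=(g^\top x)e_{k+p+1}$. Multiplying by $U^\top$ and using $G_1U=0$ gives

$$(g^\top x)\,w=U^\top G_2^\top x_2=Y^\top(S_2^{-1}x_2)\in K .$$

Thus $|g^\top x|\le\rho(w)$. Given $\Omega$, the variable $g^\top x$ is $\mathcal N(0,\lambda_\Omega)$. Given $w$, the variable $\rho(w)$ is distributed as $\rho(e_1)/\|w\|$. Taking $p$-th moments,

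$$\mu_p\,\mathbb E\,\lambda_\Omega^{p/2}\le\mathbb E\,\rho(e_1)^p\cdot\mathbb E\,\|w\|^{-p}. \tag{5}$$

*The first factor.* In polar coordinates, the average of $\rho^{p+1}$ over the unit sphere is the volume of $K$ divided by that of the unit ball. This ratio is $\sqrt{\det Y^\top Y}$. The columns of $Y$ are independent and have mean square length $\tau$. Rotation invariance and Hadamard's inequality therefore give

$$\mathbb E\,\rho(e_1)^{p+1}=\mathbb E\sqrt{\det Y^\top Y}\le\prod_{j=1}^{p+1}\mathbb E\|Y_{\bullet,j}\|\le\tau^{(p+1)/2}.$$

By Jensen's inequality, $\mathbb E\,\rho(e_1)^p\le\tau^{p/2}$.

*The second factor.* The number $\|w\|$ is the length of the projection of a unit vector onto the uniformly distributed subspace $\ker G_1$. For an independent standard Gaussian $\xi\in\mathbb R^{k+p+1}$, the product $\|\xi\|\,\|w\|$ is thus distributed as $\|U^\top\xi\|$, that is, as $\chi_{p+1}$. Hence $w\ne0$ almost surely, and by (4),

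$$\mathbb E\,\|w\|^{-p}=\frac{\mathbb E\,\chi_{p+1}^{-p}}{\mathbb E\,\chi_{k+p+1}^{-p}}=\frac{\mu_{k+p}}{\mu_k\,\mu_p}.$$

*The constant.* By (4), $\mu_{d+1}/\mu_d=\mathbb E\chi_{d+1}\le\sqrt{d+1}$, so $\mu_{k+p}/\mu_k\le(k+p)^{p/2}$. The recursion $\mu_{j+1}=j\mu_{j-1}$ gives $\mu_p\mu_{p+1}=\sqrt{2/\pi}\;p!$. With Stirling's inequality $N!\ge\sqrt{2\pi N}(N/e)^N$,

$$\mu_p^2\ge\frac{\mu_p\mu_{p+1}}{\sqrt{p+1}}=\sqrt{\frac2\pi}\,\frac{(p+1)!}{(p+1)^{3/2}}\ge\frac2e\Big(\frac{p+1}e\Big)^p .$$

Inserting all of this into (5) and using $e/2\le2$, we obtain

$$\mathbb E\,\lambda_\Omega^{p/2}\le\frac{\mu_{k+p}}{\mu_k\,\mu_p^2}\,\tau^{p/2}\le2\Big(\frac{e^2(k+p)}{(p+1)^2}\,\tau\Big)^{p/2}.$$

The tail bound is now Markov's inequality. The bound on the mean follows from Jensen's inequality and $2^{1/p}\le(p+1)/p$. ∎

This also repairs a step in [5]. There, (2) is obtained by squaring a bound on the first moment of $\|S_2\Omega_2\Omega_1^\dagger\|$, although (1) calls for the second moment.

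Helmberg asks whether the influence of the dimension, which enters through the identity in $S_2^2$, could be reduced by a finer argument. In general it cannot. The Rayleigh quotient at $e_1$, the identity $\mathbb E(\mathbf P_\Omega)_{11}=(k+p)/n$ and Jensen's inequality give

$$\mathbb E\,\lambda_\Omega\ge\mathbb E\,\frac{1+\sigma_1^2}{1+\sigma_1^2(\mathbf P_\Omega)_{11}}\ge\frac{1+\sigma_1^2}{1+\sigma_1^2(k+p)/n}.$$

For $V$ of rank one and $k=1$, the right hand side tends to $n/(p+1)$ as $\sigma_1\to\infty$. Up to an absolute constant this matches the upper bound $e^2(p+1)(n-1)/p^2$ of Theorem 3.

### 3.2 Bounds for Deterministically Selected Subspaces

The second preconditioner of [5] selects eigenvectors of an interior point scaling matrix $X$. Its analysis [5, Th. 9], which builds on [3], is already short. For completeness we show that it too follows from Lemma 1.

**Corollary 4** *Let $V=B^\top X^{1/2}$ with $B\in\mathbb R^{n\times m}$ and $X\in\mathbb S^n_+$. Let $q_1,\dots,q_n$ be orthonormal eigenvectors of $X$ with eigenvalues $\nu_1,\dots,\nu_n$, in any order. For $\Omega=[q_1,\dots,q_k]$,*

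$$\kappa_\Omega\le1+\sum_{i>k}\nu_i\,\|B^\top q_i\|_{D^{-1}}^2 .$$

**Proof.** Let $x$ be a unit vector in $\ker\Omega^\top=\operatorname{span}\{q_i:i>k\}$. Two applications of the Cauchy–Schwarz inequality give

$$\|S^{-1}x\|^{-2}\le\|Sx\|^2=1+\|D^{-1/2}Vx\|^2\le1+\sum_{i>k}\|D^{-1/2}Vq_i\|^2 .$$

Now use $Vq_i=\sqrt{\nu_i}\,B^\top q_i$ and Lemma 1. ∎

The coarser bound $1+(n-k)\bar\rho\bar\beta^2$ of [5, Th. 9] follows with $\bar\rho=\max_{i>k}\nu_i$ and $\bar\beta=\max_i\|B^\top q_i\|_{D^{-1}}$. In [5], $\bar\beta$ is defined by the rows $B_{i,\bullet}$, and these have to be read in the eigenbasis of $X$. With the original rows the bound can fail: for $D=X=I_2$, $B=\mathbf 1e_1^\top$, $k=1$ and $q_2=\mathbf 1/\sqrt2$ it would equal $2$, while $\kappa_\Omega=3$.

## 4 Conclusions

The condition number of a projection preconditioner is governed by the section of the ellipsoid with semiaxes $\sqrt{1+\sigma_i^2}$ by the omitted subspace. From this description the deterministic bound follows by one elimination, and both probabilistic bounds follow from one volume computation. The separate terms in $\sigma_{k+1}$ and the parameter $u$ of the original probabilistic bounds turn out to be unnecessary.

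Beyond Lemma 1, the proof of Theorem 3 uses nothing about the particular form of the semiaxes. Substituting $x=Sv$ shows that the radius of the section is $\|(I-\mathbf P_{S\Omega})S\|$. The same argument therefore also bounds the spectral error of the randomized range finder of [4].
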